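# A Universal Strongly Convergent Method For Convex Minimization And Quasi-Nonexpansive Fixed Point Problems In Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We seek a minimizer of a convex function $g$ that is also a fixed point of a quasi-nonexpansive mapping $T$ in a Hilbert space, assuming that such a point exists and that $I-T$ is demiclosed at $0$. Sow, Djitte and El Yekheir proved strong convergence of a modified Mann algorithm for this problem, on a cone, for a Lipschitz gradient, and without a rate. We give a method that converges strongly on any closed convex set when the subgradients are bounded on bounded sets. If the gradient is $\nu$-Hölder with constant $L$, and a bound $D$ on the distance to the solution is supplied, the method reaches objective error $\varepsilon$ and fixed point residual $\delta\le D$ after

$$O\Big(\frac{D^2}{\delta^2}\Big[1+\Big(\frac{L\delta^{1+\nu}}{\varepsilon}\Big)^{\frac{2}{1+3\nu}}\Big]\Big)$$

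evaluations. It uses none of $L,\nu,\varepsilon,\delta$, so one run serves all tolerances. In infinite dimension and for $\delta\le D/6$, no deterministic method improves this bound by more than a constant factor.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, the function $g:K\to\mathbb R$ is convex, and $\Omega$ is its set of minimizers. The classical way to approach $\Omega$ is to iterate the gradient-projection map $P_K(I-\lambda\nabla g)$. These iterates need not converge in norm [19].

A mapping $T:K\to K$ is *quasi-nonexpansive* if its fixed point set $Fix(T)$ is nonempty and $\|Tx-p\|\le\|x-p\|$ for $x\in K$ and $p\in Fix(T)$. It is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for $x,y\in K$. We call $I-T$ *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Our problem is to

$$\text{find } x\in\Gamma:=\Omega\cap Fix(T).\tag{1}$$

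Sow, Djitte and El Yekheir treated the case where $T$ is a composition.

**Theorem 1 ([17, Theorem 11])** *Suppose that $K$ is a cone, $\nabla g$ is $L$-Lipschitz and $0<\lambda<2/L$. Let $T=T_1\circ T_2$, where $T_1,T_2:K\to K$ are quasi-nonexpansive and firmly nonexpansive, respectively. Suppose that $\Omega\cap Fix(T_1)\cap Fix(T_2)\ne\emptyset$ and that $I-T$ is demiclosed at $0$. From $x_0\in K$ define*

$$\begin{cases}z_n=\theta_nx_n+(1-\theta_n)Tx_n,\\ y_n=\beta_nz_n+(1-\beta_n)P_K(I-\lambda\nabla g)z_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n,\end{cases}$$

*with parameters in $(0,1)$. If $\alpha_n\to0$, $\lambda_n\to1$, $\sum\alpha_n(1-\lambda_n)=\infty$, and $\theta_n,\beta_n$ stay away from $0$ and $1$, then $x_n\to P_\Gamma0$.*

Other strong convergence theorems for quasi-nonexpansive mappings appear in [12, 20]. The quantitative results known to us need more structure or treat only part of (1).

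- For nonexpansive operators, anchored iterations have $O(1/n)$ rates [16, 6].
- Barros, Guigues, Behling and Santos [4] obtain rates for Halpern's iteration under Hölder error bounds.
- Iiduka [10] analyzes subgradient methods over fixed point sets of quasi-nonexpansive mappings. These methods do not exploit smoothness.
- For $T=I$, inertial methods with Tikhonov regularization combine fast decay of $g$ with selection of the minimum norm solution [1]. The methods of Lan [11] and Nesterov [15] are optimal for all Hölder classes.

Call $x\in K$ an *$(\varepsilon,\delta)$-solution* if $g(x)-\min_K g\le\varepsilon$ and $\|x-Tx\|\le\delta$. Accelerated methods obtain small values of $g$ by averaging, but an average of points with small residual can have a large residual when $T$ is only quasi-nonexpansive. This raises two questions.

**Question 1:** How many evaluations of $g$, $\nabla g$ and $T$ does an $(\varepsilon,\delta)$-solution require?

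**Question 2:** Can one strongly convergent method attain this number for all $(\varepsilon,\delta)$, without knowing how smooth $g$ is?

Theorem 7 gives a method that converges strongly with no cone or differentiability assumption. Given a bound $D$ on the distance to the solution, one run attains the bound in the abstract for every Hölder class and all tolerances with $\delta\le D$. Theorem 9 proves the matching lower bound for deterministic methods in infinite dimension, when $\delta\le D/6$. For a Lipschitz gradient the complexity is thus of order

$$\frac{D^2}{\delta^2}+\frac{D^2}{\delta}\sqrt{\frac L\varepsilon}.$$

The second term exceeds the cost of minimization alone by the factor $D/\delta$.

The method is not the iteration of Theorem 1. It uses values of $g$, and it solves subproblems over $K$ intersected with a half-space, a ball, or both. We count evaluations only. When the gradient has a known Lipschitz constant, Theorem 10 gives a simpler scheme with the same work per step as Theorem 1. It converges strongly and satisfies $g(x_n)-\min g=o(n^{-2})$.

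The accelerated level steps and the level search of Section 2 follow Lan [11] and Deng, Lan and Lin [8]. The lower bound builds on the resisting oracles of [13] and the local smoothing of [9]. Our contributions are the coupling with $T$, the greedy scheduling rule that covers all tolerances without a logarithmic loss, and the coupled hard instances.

## 2 Preliminaries

We use the following hypotheses.

**(H1)** There is a map $g':K\to H$, bounded on bounded sets, such that $g(y)\ge g(x)+\langle g'(x),y-x\rangle$ for $x,y\in K$.

**(H2)** $T:K\to K$ is quasi-nonexpansive and $I-T$ is demiclosed at $0$.

**(H3)** $\Gamma\neq\emptyset$.

Hypotheses (H1) and (H2) are in force throughout. They imply that $g$ is weakly lower semicontinuous and that $Fix(T)$ is closed and convex [5]. A *call* is one evaluation of $(g,g')$ or of $T$. Closed balls are written $B(x,r)$.

For $L>0$ and $\nu\in[0,1]$, we say that $g$ is *$(L,\nu)$-smooth* on a convex set $C\subset K$ if

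$$g(y)\le g(x)+\langle g'(x),y-x\rangle+\frac{L}{1+\nu}\|y-x\|^{1+\nu},\qquad x,y\in C.$$

This holds if $\|g'(x)-g'(y)\|\le L\|x-y\|^\nu$ on $C$. By (H1), it holds on each bounded $C$ with $\nu=0$ and some $L$. We always write

$$s=\frac{1+3\nu}{2}\in\Big[\frac12,2\Big].$$

For $p\in Fix(T)$, the parallelogram law gives

$$\Big\|\frac{x+Tx}{2}-p\Big\|^2=\frac{\|x-p\|^2+\|Tx-p\|^2}{2}-\frac{\|x-Tx\|^2}{4}\le\|x-p\|^2-\frac{\|x-Tx\|^2}{4}.\tag{2}$$

**Lemma 2 (cf. [17, Lemma 10])** *Let $T_1$ be quasi-nonexpansive and $T_2$ firmly nonexpansive on $K$, with a common fixed point. Then $Fix(T_1\circ T_2)=Fix(T_1)\cap Fix(T_2)$, and for $p$ in this set,*

$$\|T_1T_2x-p\|^2\le\|x-p\|^2-\|x-T_2x\|^2,\qquad x\in K.\tag{3}$$

**Proof.** For a common fixed point $p$, we have $\|T_1T_2x-p\|\le\|T_2x-p\|$, and firm nonexpansiveness gives (3). If $T_1T_2x=x$, then (3) forces $T_2x=x$, and hence $T_1x=x$. ■

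The assumptions of Theorem 1 therefore imply (H1)–(H3).

**Lemma 3 ([18])** *Let $t_k\ge0$ satisfy $t_{k+1}\le(1-\alpha_k)t_k+\alpha_k\eta_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\limsup\eta_k\le0$. Then $t_k\to0$.*

Let $C\subset K$ be closed and convex, $z\in C$ and $\ell\in\mathbb R$. A *block of length $m$ in $C$, from $z$, at level $\ell$* starts with $v_0=w_0=z$ and computes, for $i=1,\dots,m$ and $\tau_i=2/(i+1)$,

$$\begin{cases}q_i=(1-\tau_i)w_{i-1}+\tau_iv_{i-1},\\ C_i=\{p\in C:\ g(q_i)+\langle g'(q_i),p-q_i\rangle\le\ell\},\\ v_i=P_{C_i}v_{i-1},\\ w_i=(1-\tau_i)w_{i-1}+\tau_iv_i.\end{cases}$$

The block *breaks down* if some $C_i$ is empty. Put $Q_m=\sum_{i=1}^m\|v_i-v_{i-1}\|^2$.

**Lemma 4 (cf. [11, 8])**

*(a) If $p\in C$ and $g(p)\le\ell$, then the block does not break down, all its points lie in $B(p,\|z-p\|)$, and $\|v_m-p\|^2\le\|z-p\|^2-Q_m$.*

*(b) If the block does not break down and $g$ is $(L,\nu)$-smooth on a convex set containing its points, then $g(w_m)-\ell\le2LQ_m^{(1+\nu)/2}m^{-s}$.*

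**Proof.** (a) By (H1), $p\in C_i$ for every $i$. Hence $\|v_i-p\|^2\le\|v_{i-1}-p\|^2-\|v_i-v_{i-1}\|^2$. The points $q_i$ and $w_i$ are convex combinations of $v_0,\dots,v_i$.

(b) Put $d_i=\|v_i-v_{i-1}\|$, so that $\|w_i-q_i\|=\tau_id_i$. The linearization of $g$ at $q_i$ is at most $g(w_{i-1})$ at $w_{i-1}$, and at most $\ell$ at $v_i$. Therefore

$$g(w_i)-\ell\le(1-\tau_i)(g(w_{i-1})-\ell)+\frac{L}{1+\nu}(\tau_id_i)^{1+\nu}.$$

Multiply by $i(i+1)$ and sum. Using $2^\nu\le1+\nu$ and Hölder's inequality, we get

$$m(m+1)(g(w_m)-\ell)\le2Lm^{1-\nu}\sum_{i=1}^md_i^{1+\nu}\le2Lm^{3(1-\nu)/2}Q_m^{(1+\nu)/2}.$$

Since $2-3(1-\nu)/2=s$, the claim follows. ■

The next procedure supplies the levels.

**Procedure Level$(z,D,N)$.** Let $C=K\cap B(z,D)$, and let $\tilde z$ minimize $\langle g'(z),\cdot\rangle$ over $C$. Put $U=g(\tilde z)$ and $V=g(z)+\langle g'(z),\tilde z-z\rangle$. While $\Delta:=U-V>0$, perform the following *phase*. Run a block in $C$ from $z$ at level $\ell=(U+V)/2$, up to the first step $i$ at which one of these cases occurs:

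- The block breaks down, or $Q_i>D^2$. Then set $V=\ell$.
- The first case does not occur, and $g(w_i)\le\ell+\Delta/4$. Then set $U=g(w_i)$.

Return $U$ when $\Delta=0$, or when $15N$ block steps have been made in total.

**Lemma 5 (cf. [11])** *The procedure makes at most $30N+2$ calls and returns a value $U$ of $g$. If $g$ is $(L,\nu)$-smooth on $C$, then $U-\min_Cg\le8LD^{1+\nu}N^{-s}$.*

**Proof.** The initialization and each step use at most two calls. In the first case of a phase, Lemma 4(a) shows that $g>\ell$ on $C$. Thus $V\le\min_Cg\le U$ at all times, and we may assume that $15N$ steps are made.

Put $M=8LD^{1+\nu}$. Initially $\Delta\le M$, and each completed phase multiplies $\Delta$ by at most $3/4$. If a phase has not ended after step $i$, then Lemma 4(b) gives $\Delta<Mi^{-s}$. So a phase has at most $2(M/\Delta)^{1/s}$ steps.

Now let $\Delta$ be the gap at the start of the phase containing the last step. Since $1/s\ge1/2$,

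$$15N\le2(M/\Delta)^{1/s}\sum_{j\ge0}(3/4)^{j/2}\le15(M/\Delta)^{1/s}.$$

Hence $U-\min_Cg\le\Delta\le MN^{-s}$. ■

## 3 Main Results

Long blocks favor the objective, and short blocks favor the residual. Giving a separate budget $N$ to every dyadic length would cost order $N\log N$ calls. The following rule shares one budget among all lengths.

**Procedure Sweep$(z,\ell,N)$.** Here $N$ is a power of $2$. For each $m\in\mathcal M_N:=\{1,2,4,\dots,N\}$, set $\sigma_m=+\infty$. Repeat Steps 1–3 until the total length of the blocks is at least $3N$.

**Step 1.** Choose $m\in\mathcal M_N$ with the largest $\sigma_m$, taking the smallest such $m$ in case of a tie. Run a block of length $m$ in $K$ from $z$ at level $\ell$.

**Step 2.** Compute its *score* $\sigma=(Q_m+\|w_m-Tw_m\|^2)/m$. If $\sigma<\sigma_m$, set $\sigma_m=\sigma$ and $y^m=w_m$.

**Step 3.** Replace $z$ by $\frac15v_m+\frac25w_m+\frac25Tw_m$.

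The output is $(y^m)_{m\in\mathcal M_N}$. The total length is less than $4N$, so a sweep makes fewer than $8N$ calls. We write $S$ for the sum of $m\sigma$ over all its blocks.

**Lemma 6** *Consider a sweep started at $z$.*

*(a) If $p\in Fix(T)$ and $g(p)\le\ell$, then no block breaks down, all points of the sweep lie in $B(p,\|z-p\|)$, and $S\le5\|z-p\|^2$.*

*(b) If no block breaks down, then at the end $\sigma_m\le S/N$ for all $m\in\mathcal M_N$. In particular,*

$$\|y^m-Ty^m\|\le\sqrt{mS/N}.$$

*If, moreover, $g$ is $(L,\nu)$-smooth on a convex set containing the points of the sweep, then*

$$g(y^m)-\ell\le2L(S/N)^{(1+\nu)/2}m^{-\nu}.$$

**Proof.** (a) Let a block start at $z'$, and let $z''$ be the result of Step 3. Convexity of $\|\cdot\|^2$, Lemma 4(a) and (2) give

$$\begin{aligned}\|z''-p\|^2&\le\tfrac15\big(\|z'-p\|^2-Q_m\big)+\tfrac45\big(\|z'-p\|^2-\tfrac14\|w_m-Tw_m\|^2\big)\\&=\|z'-p\|^2-\tfrac15m\sigma.\end{aligned}\tag{4}$$

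Induction and summation prove (a).

(b) The elements of $\mathcal M_N$ add up to $2N-1<3N$, and unused lengths have priority. Hence every length is used. The quantity $\max_m\sigma_m$ never increases. Let $\sigma^*$ be its final value.

Consider a block of length $m$ that is not the last one of this length. When $m$ is next chosen, $\sigma_m$ is at most the score of that block. It is also the current maximum, so it is at least $\sigma^*$. Thus every such block has score at least $\sigma^*$.

These blocks have total length at least $3N-(2N-1)>N$. Therefore $S\ge N\sigma^*$. For the block that produced $y^m$, it follows that $Q_m+\|y^m-Ty^m\|^2\le mS/N$. Lemma 4(b) completes the proof. ■

We can now state the main theorem.

**Theorem 7** *Assume (H1)–(H3). Let $u\in H$, $x_0\in K$ and $D>0$. Let $\alpha_k\in(0,1)$ satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$. With $N_k=2^k$ and $\ell_{-1}=+\infty$, define for $k\ge0$*

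$$\begin{cases}\ell_k=\min\{\ell_{k-1},\ \mathrm{Level}(x_k,D,N_k)\},\\ (y_k^m)_m=\mathrm{Sweep}(x_k,\ell_k,N_k),\\ x_{k+1}=P_K\big(\alpha_ku+(1-\alpha_k)y_k^1\big).\end{cases}\tag{5}$$

*Put $x^*=P_\Gamma u$, $r_k=\|x_k-x^*\|$ and $R=\max\{r_0,\|u-x^*\|\}$. Stages $0,\dots,k$ make at most $80N_k$ calls, and the following hold.*

*(i) $r_k\le R$ and $r_k\to0$. For every $m\in\mathcal M_{N_k}$,*

$$\|y_k^m-x^*\|\le r_k,\qquad\|y_k^m-Ty_k^m\|\le r_k\sqrt{5m/N_k}.\tag{6}$$

*(ii) Suppose that $g$ is $(L,\nu)$-smooth on $K\cap B(x^*,R+D)$. Whenever $r_k\le D$, and so for all large $k$,*

$$g(y_k^m)-\min_Kg\le\frac{10Lr_k^{1+\nu}}{N_k^{(1+\nu)/2}m^\nu}+\frac{8LD^{1+\nu}}{N_k^{s}},\qquad m\in\mathcal M_{N_k}.\tag{7}$$

*(iii) Suppose in addition that $D\ge R$. For every $\varepsilon>0$ and $0<\delta\le D$, an $(\varepsilon,\delta)$-solution occurs among the points $y_k^m$ within $c_1\Phi$ calls, where $c_1$ is an absolute constant and*

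$$\Phi=\frac{D^2}{\delta^2}\Big[1+\Big(\frac{L\delta^{1+\nu}}{\varepsilon}\Big)^{1/s}\Big].\tag{8}$$

**Proof.** Stage $k$ makes at most $38N_k+2\le40N_k$ calls, which gives the count. The rest of the proof has four steps.

**Step 1: Estimates.** Each $\ell_k$ is a value of $g$, so $g(x^*)\le\ell_k$. Lemma 6 with $p=x^*$ shows that (5) is well defined and gives (6). Also

$$r_{k+1}\le\alpha_k\|u-x^*\|+(1-\alpha_k)r_k,$$

so $r_k\le R$. Hence both procedures work inside $K\cap B(x^*,R+D)$. If $g$ is $(L,\nu)$-smooth on this set, then Lemmas 6 and 5 give

$$g(y_k^m)\le\ell_k+\frac{10Lr_k^{1+\nu}}{N_k^{(1+\nu)/2}m^\nu},\qquad \ell_k\le\min_{K\cap B(x_k,D)}g+\frac{8LD^{1+\nu}}{N_k^s}.\tag{9}$$

This proves (7) when $r_k\le D$. By (H1), the estimates (9) always hold with $\nu=0$ and some $L$.

**Step 2: Strong convergence.** The levels decrease to a number $\ell\ge\min_Kg$. The set

$$\Gamma_\ell=\{p\in Fix(T):g(p)\le\ell\}$$

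is closed and convex, and it contains $\Gamma$. Put $\bar x=P_{\Gamma_\ell}u$.

By (6) and (9), $y_k^1-Ty_k^1\to0$ and $\limsup g(y_k^1)\le\ell$. So every weak cluster point of the bounded sequence $\{y_k^1\}$ lies in $\Gamma_\ell$. The characterization of the projection then gives

$$\limsup_{k\to\infty}\langle u-\bar x,y_k^1-\bar x\rangle\le0.$$

Since $g(\bar x)\le\ell_k$, Lemma 6(a) gives $\|y_k^1-\bar x\|\le\|x_k-\bar x\|$. As $P_K$ is nonexpansive,

$$\|x_{k+1}-\bar x\|^2\le(1-\alpha_k)\|x_k-\bar x\|^2+\alpha_k\big[\alpha_k\|u-\bar x\|^2+2(1-\alpha_k)\langle u-\bar x,y_k^1-\bar x\rangle\big].$$

Lemma 3 yields $x_k\to\bar x$.

**Step 3: The limit.** Let $p\in K$ with $\|p-\bar x\|<D$. Then $p\in B(x_k,D)$ for large $k$, and (9) gives $g(\bar x)\le\ell\le g(p)$. Thus $\bar x$ is a local minimizer of $g$, and by convexity a global one. We now have $\bar x\in\Gamma\subset\Gamma_\ell$, so $\bar x=P_\Gamma u$. This completes (i) and (ii).

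**Step 4: Complexity.** Let $N=N_k$ be the first power of $2$ that is at least

$$\max\Big\{\frac{5D^2}{\delta^2},\ \Big(\frac{180LD^{1+3\nu}}{\varepsilon\delta^{2\nu}}\Big)^{1/s}\Big\}=\frac{D^2}{\delta^2}\max\Big\{5,\ \Big(\frac{180L\delta^{1+\nu}}{\varepsilon}\Big)^{1/s}\Big\}.$$

Let $m$ be the largest power of $2$ not exceeding $N\delta^2/(5D^2)$. Then $m\in\mathcal M_N$ and $m\ge N\delta^2/(10D^2)$. By (6), the residual of $y_k^m$ is at most $\delta$. By (7) and $m\le N$,

$$g(y_k^m)-\min_K g\le\frac{18LD^{1+\nu}}{N^{(1+\nu)/2}m^\nu}\le\frac{180LD^{1+3\nu}}{\delta^{2\nu}N^s}\le\varepsilon.$$

Since $1/s\le2$, we have $80N\le c_1\Phi$ with an absolute constant $c_1$. ■

In the setting of Theorem 1, asymptotic rates hold for every choice of $D$.

**Corollary 8** *Let $g,T_1,T_2$ be as in Theorem 1, with $K$ any nonempty closed convex set. Run (5) with $u=0$ and any $D>0$. For $a\in(0,1/2]$, put $y_k=y_k^m$, where $m$ is the largest power of $2$ not exceeding $N_k^{1-2a}$. Then*

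$$y_k\to P_\Gamma0,\qquad\|y_k-T_1T_2y_k\|=o(N_k^{-a}),\qquad g(y_k)-\min_Kg=o(N_k^{-2+2a}).$$

*The same run gives these conclusions for all $a$.*

**Proof.** Use Lemma 2, and then (6) and (7) with $\nu=1$ and $r_k\to0$. ■

We next show that (8) cannot be improved. A *deterministic method* chooses each query, and its output, as an arbitrary function of the earlier answers.

**Theorem 9** *Let $K=H$ be infinite dimensional, $\nu\in[0,1]$, $L,D,\varepsilon>0$ and $0<\delta\le D/6$. Consider the instances of (H1)–(H3) with $\min g=0$ and $\|P_\Gamma0\|\le D$ in which $g$ is differentiable and $\|\nabla g(x)-\nabla g(y)\|\le L\|x-y\|^\nu$. Suppose that a deterministic method returns an $(\varepsilon,\delta)$-solution of every such instance, using at most $N_g$ calls to $g$ and $N_T$ calls to $T$. Then*

$$N_T\ge n,\qquad N_g\ge nm,\qquad\text{where}\quad n=\Big\lfloor\frac{D^2}{27\delta^2}\Big\rfloor,\quad m=\Big\lfloor\Big(\frac{L\delta^{1+\nu}}{256\,\varepsilon}\Big)^{1/s}\Big\rfloor.$$

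*In particular, its worst-case number of calls is at least $c_2\Phi$, for an absolute constant $c_2>0$.*

**Proof.** Put $d=3\delta$, so that $n\ge1$ and $3nd^2\le D^2$. We construct the instance while the method runs. A *fresh* vector is a unit vector orthogonal to all vectors chosen so far and to all query points so far, including the current one. Repeated queries to $T$ receive their earlier answers. The output $\hat x$ is treated as one further query to $T$.

**Step 1: Extending the answers for $T$.** Suppose that finitely many distinct points $\xi_j$ have received answers $\pi_j$, and that a point $p$ satisfies

$$\pi_j\ne\xi_j,\qquad p-\pi_j\perp\xi_j-\pi_j\qquad\text{for all }j.\tag{10}$$

Then $\|\pi_j-p\|<\|\xi_j-p\|$. Choose $\eta>0$ and $\kappa\in(0,1)$ so that the balls $B(\xi_j,\eta)$ are disjoint and $\|\pi_j-p\|\le\kappa(\|\xi_j-p\|-\eta)$. Define

$$Tx=p+\sum_j\max\{0,\,1-\|x-\xi_j\|/\eta\}\,(\pi_j-p).$$

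Then $T\xi_j=\pi_j$ and $\|Tx-p\|\le\kappa\|x-p\|$ for all $x$. Hence $\|x-Tx\|\ge(1-\kappa)\|x-p\|$. So $T$ satisfies (H2), with $Fix(T)=\{p\}$.

**Step 2: The bound on $N_T$.** Suppose that $N_T<n$, and take $g=0$. At the $j$-th distinct query to $T$, choose a fresh vector $e_j$ and answer $\pi_j=d(e_1+\dots+e_j)$. There are at most $n$ such queries. Let $p$ be the last of these answers. Then (10) holds and $\|p\|\le D$. Every query, including $\hat x$, has residual at least $d>\delta$. This is a contradiction.

**Step 3: The construction for $N_g$.** Suppose that $m\ge1$ and $N_g<nm$. Put $h=d/\sqrt m$ and $\mu=h/(16m)$. We shall choose orthonormal vectors $a_b$ and $e_{b,i}$, for $1\le b\le n$ and $1\le i\le m$, together with finitely many further vectors $\omega_j$, $j\ge1$. They define

$$\varphi_{b,i}(x)=\Big\langle\frac{a_b}{\sqrt m}-e_{b,i},\,x\Big\rangle-4i\mu,\qquad f=\max\Big\{0,\ \max_{b,i}\varphi_{b,i}\Big\},$$

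$$p=d\sum_ba_b+h\sum_{b,i}e_{b,i}+d\sum_j2^{-j}\omega_j.$$

The function $f$ is convex and $\sqrt2$-Lipschitz. Consider its Moreau envelope

$$f_\mu(x)=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\mu}\Big\}.$$

It is convex and satisfies $\max\{0,f-\mu\}\le f_\mu\le f$. The minimizing point $y$ lies in $B(x,\sqrt2\mu)$, and $\nabla f_\mu(x)=(x-y)/\mu$ is $1/\mu$-Lipschitz; see [5, Chapter 12]. Consequently,

$$\|\nabla f_\mu(x)-\nabla f_\mu(x')\|\le\min\{2\sqrt2,\ \|x-x'\|/\mu\}\le3\mu^{-\nu}\|x-x'\|^\nu.$$

So $g=\frac L3\mu^\nu f_\mu$ has the required smoothness. Moreover, $f(p)=0$, so $g(p)=0=\min g$, and $\|p\|^2\le3nd^2\le D^2$.

Choose $a_1$ at the start, and answer the queries as follows.

- At call number $(b-1)m+i$ to $g$, choose $e_{b,i}$ fresh. Answer using the formula for $g$, with only the functions $\varphi$ defined so far. If $i=m$, also choose $a_{b+1}$ fresh.
- At the $j$-th distinct query $\xi_j$ to $T$, choose $\omega_j$ fresh. Let the answer $\pi_j$ be the sum of those terms of $p$ whose vectors have been chosen.

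After $\hat x$ has been processed, choose the remaining $a_b$ and $e_{b,i}$ fresh.

**Step 4: Consistency.** We have $\langle\pi_j-\xi_j,\omega_j\rangle>0$, and $p-\pi_j$ is a combination of vectors chosen later. Thus (10) holds, and Step 1 supplies $T$ with $\Gamma=\{p\}$.

Let $x$ be the query to $g$ at which $e_{b,i}$ was chosen. By freshness,

$$\varphi_{b,i'}(x)\le\varphi_{b,i}(x)-4\mu\quad(i'>i),\qquad\varphi_{b',i'}(x)\le-4\mu\quad(b'>b).$$

On $B(x,\sqrt2\mu)$, each $\varphi$ differs from its value at $x$ by at most $2\mu$. So the functions added later do not change the maximum on this ball. The value and gradient given at $x$ are therefore those of the final $g$.

**Step 5: The output.** When $\hat x$ was first submitted to $T$, fewer than $nm$ calls to $g$ had been made. Hence there was an index $b$ for which $a_b$ had been chosen but $e_{b,m}$ had not. Thus $\langle a_b,T\hat x\rangle=d$ and $\langle e_{b,m},\hat x\rangle=0$.

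Since $\|\hat x-T\hat x\|\le\delta$, we get $\langle a_b,\hat x\rangle\ge d/2$. It follows that $f(\hat x)\ge\varphi_{b,m}(\hat x)\ge h/4$ and $f_\mu(\hat x)\ge3h/16$. Therefore

$$g(\hat x)\ge\frac{Lh^{1+\nu}}{256\,m^\nu}=\frac{Ld^{1+\nu}}{256\,m^s}\ge3\varepsilon,$$

a contradiction. Finally, $n\max\{1,m\}\ge c_2\Phi$ with an absolute constant $c_2>0$. ■

The bound on $N_g$ holds however large $N_T$ is. For $\nu=1$, the hard instances satisfy the assumptions of Theorem 1, with $T_1=T$ and $T_2=I$.

If a rate is wanted only for the objective, then one gradient, one projection onto $K$ and one evaluation of $T$ per step suffice. The next scheme inserts an anchor and a Mann step into Nesterov's method [14], in the form given by Auslender and Teboulle [2]. For $T=I$ it is a Tikhonov regularized inertial method, of the kind studied in [1].

**Theorem 10** *Assume (H1)–(H3), and let $g$ be $(L,1)$-smooth on $K$. Put*

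$$\tau_n=\frac{3}{n+4},\qquad A_n=\frac{(n+1)(n+2)}{18L}.$$

*For $u\in H$ and $x_0=v_0\in K$, define*

$$\begin{cases}q_n=(1-\tau_n)x_n+\tau_nv_n,\\ z_n=P_K\big((1-\tau_n)v_n+\tau_nu-\tau_nA_{n+1}g'(q_n)\big),\\ x_{n+1}=(1-\tau_n)x_n+\tau_nz_n,\\ v_{n+1}=\frac12(z_n+Tz_n).\end{cases}$$

*Then $x_n\to x^*=P_\Gamma u$ and $g(x_n)-\min_Kg=o(n^{-2})$.*

**Proof.** Write $\Delta_n=g(x_n)-g(x^*)$ and $\rho_n=\|z_n-Tz_n\|$, and put

$$E_n=A_n\Delta_n+\tfrac12\|v_n-x^*\|^2,\qquad W_n=\tfrac12\|x_n-u\|^2-\tfrac12\|x^*-u\|^2.$$

With $\tau=\tau_n$, smoothness and convexity give

$$\Delta_{n+1}\le(1-\tau)\Delta_n+\tau\langle g'(q_n),z_n-x^*\rangle+\tfrac L2\tau^2\|z_n-v_n\|^2.$$

The point $z_n$ minimizes over $K$ the $1$-strongly convex function

$$\tau A_{n+1}\langle g'(q_n),\cdot\rangle+\tfrac{1-\tau}2\|\cdot-v_n\|^2+\tfrac\tau2\|\cdot-u\|^2.$$

Comparing $z_n$ with $x^*$, we obtain

$$\begin{aligned}\tau A_{n+1}\langle g'(q_n),z_n-x^*\rangle\le{}&\tfrac{1-\tau}2\big(\|v_n-x^*\|^2-\|z_n-v_n\|^2\big)-\tfrac12\|z_n-x^*\|^2\\&-\tfrac\tau2\big(\|z_n-u\|^2-\|x^*-u\|^2\big).\end{aligned}$$

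By convexity, the second line is at most $(1-\tau)W_n-W_{n+1}$. We also have $L\tau^2A_{n+1}\le1-\tau$ and $(1-\tau)A_{n+1}=\frac{n+3}{n+4}A_n$. Combining these facts with (2) gives

$$E_{n+1}+W_{n+1}+\tfrac18\rho_n^2\le\tfrac{n+3}{n+4}E_n+\tfrac{n+1}{n+4}W_n.$$

Multiply by $n+4$ and sum:

$$(n+3)(E_n+W_n)+\frac18\sum_{j<n}(j+4)\rho_j^2\le3(E_0+W_0)-2\sum_{j<n}W_j.\tag{11}$$

Since $W_j$ is bounded below, $E_n$ and $W_n$ are bounded and $\sum_{j<n}(j+4)\rho_j^2=O(n)$. Hence $x_n$, $v_n$, $\rho_n$ and $z_n$ are bounded. Also $\Delta_n\to0$, so the weak cluster points of $\{x_n\}$ lie in $\Omega$.

We show that they also lie in $Fix(T)$. By induction, $x_n$ is the convex combination

$$x_n=\frac{6x_0+\sum_{j<n}3(j+2)(j+3)z_j}{(n+1)(n+2)(n+3)}.$$

The sum of the $\rho_j^2$ with the same weights is $O(1/n)$. Let $\{x:\langle e,x\rangle\le c\}$ be a half-space containing $Fix(T)$, and let $\eta>0$. By boundedness and demiclosedness, there is $\theta>0$ such that $\rho_j<\theta$ implies $\langle e,z_j\rangle\le c+\eta$. Thus there is a constant $M$ with

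$$\langle e,z_j\rangle\le c+\eta+M\rho_j^2\qquad\text{for all }j.$$

Averaging and then letting $\eta\to0$ gives $\limsup\langle e,x_n\rangle\le c$. As $Fix(T)$ is closed and convex, all weak cluster points of $\{x_n\}$ lie in $\Gamma$.

It follows that $\liminf W_n\ge0$. Then (11) gives $\limsup(E_n+W_n)\le0$, so $E_n\to0$ and $W_n\to0$. The first limit gives $\Delta_n=o(n^{-2})$. The second shows that $x^*$ is the only weak cluster point and that $\|x_n-u\|\to\|x^*-u\|$. Hence $x_n\to x^*$. ■

## 4 Applications to Related Nonlinear Problems

**Problem 1** *Given $G:K\times K\to\mathbb R$, find a point of $\Omega\cap Fix(T_1)\cap EP(G)$, where*

$$EP(G)=\{x\in K:G(x,y)\ge0\text{ for all }y\in K\}.$$

Assume that $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$. Assume also that $G$ is upper semicontinuous on segments in its first variable, and convex and lower semicontinuous in its second. By [7], for each $x\in K$ there is a unique $z=T_2x\in K$ with $G(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in K$. The mapping $T_2$ is firmly nonexpansive, and $Fix(T_2)=EP(G)$.

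**Theorem 11** *Assume (H1) and the conditions on $G$ above. Let $T_1:K\to K$ be quasi-nonexpansive, let $I-T_1\circ T_2$ be demiclosed at $0$, and suppose that Problem 1 has a solution. Run (5) with $T=T_1\circ T_2$, adding $\|w_m-T_2w_m\|^2/m$ to each score. Then all conclusions of Theorem 7 hold. Moreover, with $z=T_2y_k^m$ and $\delta=r_k\sqrt{5m/N_k}$,*

$$\|y_k^m-z\|\le\delta,\qquad\|z-T_1z\|\le2\delta,\qquad G(z,y)\ge-\delta\|y-z\|\quad(y\in K).$$

**Proof.** By (3), we may subtract a further $\frac12\|x-T_2x\|^2$ on the right of (2). So (4) holds for the enlarged score, and the proofs of Lemma 6 and Theorem 7 are unchanged. The bound $\sigma_m\le5r_k^2/N_k$ now controls both $\|y_k^m-z\|$ and $\|y_k^m-T_1z\|$. The last inequality follows from the definition of $T_2$. ■

**Problem 2** *Without assuming (H3), minimize $g$ over $Fix(T)$.*

This is the problem of [20, 10]. Denote its optimal value by $g_T$. Bisection on the level, a device also used in bilevel optimization [21], carries our estimates over at a logarithmic cost.

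**Theorem 12** *Assume (H1) and (H2), and let $g$ be $(L,\nu)$-smooth on $K$. Suppose that we are given $z\in K$, a number $D$ such that Problem 2 has a solution in $B(z,D)$, and an interval of length $W$ containing $g_T$. For every power $N$ of $2$ and every integer $J\ge0$, at most $8N(J+1)$ calls produce points $y^m$, $m\in\mathcal M_N$, with*

$$\|y^m-Ty^m\|\le D\sqrt{5m/N},\qquad g(y^m)-g_T\le2^{-J}W+\frac{10LD^{1+\nu}}{N^{(1+\nu)/2}m^\nu}.$$

**Proof.** Say that Sweep$(z,\ell,N)$ *succeeds* if no block breaks down and $S\le5D^2$. By Lemma 6(a), it succeeds whenever $\ell\ge g_T$. Run it first at the upper endpoint. Then bisect $J$ times, moving the upper endpoint after a success and the lower endpoint after a failure. The lower endpoint never exceeds $g_T$, so the last successful level is at most $g_T+2^{-J}W$. Apply Lemma 6(b) to that sweep. ■

Convergence of the iterates, however, cannot be guaranteed without (H3).

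**Theorem 13** *Let $K=\mathbb R^3$ and $g(t_1,t_2,t_3)=t_2$. Consider a deterministic method that always produces an infinite sequence of outputs, each after finitely many calls. There is a mapping $T$ satisfying (H2) for which Problem 2 has a solution but the outputs do not converge to one.*

**Proof.** The closed convex sets

$$F_j=\{(t_1,t_2):|t_1|\le1,\ t_2\ge-4^{-j}(2+(-1)^jt_1)\}$$

decrease to $F_\infty=[-1,1]\times[0,\infty)$. For finite $j$, the unique lowest point of $F_j$ has $t_1=(-1)^j$. Start with $j=0$, and increase $j$ by one whenever an output has $(-1)^jt_1\ge1/2$.

Put $I_0=[0,1]$. At the $i$-th distinct query $(\xi_i,\rho_i)\in\mathbb R^2\times\mathbb R$, choose a closed interval $I_i\subset I_{i-1}$ with center $\gamma_i\ne\rho_i$ and positive length at most $\min\{2^{-i},|\gamma_i-\rho_i|\}$. Answer $(P_{F_j}\xi_i,\gamma_i)$, using the current $j$.

Let $J\le\infty$ be the limiting value of $j$. Take $\gamma\in\bigcap_iI_i$ and put $F=F_J\times\{\gamma\}$. Define $T$ by the answers at the queries, and by $P_F$ elsewhere. No query is fixed or lies in $F$, so $Fix(T)=F$. Since $F_J\subset F_j$ and $|\gamma_i-\gamma|\le|\rho_i-\gamma|$, the mapping $T$ is quasi-nonexpansive.

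Suppose that $y_n\to y$ and $y_n-Ty_n\to0$. Each query has a positive residual, so it occurs only finitely often among the $y_n$. If there are infinitely many distinct queries, then $\gamma_i\to\gamma$, and the projections used in the answers converge to $P_{F_J}$ uniformly on compact sets. In all cases $Ty_n-P_Fy_n\to0$, so $y\in F$. This proves (H2).

The function $g$ attains its minimum on $F$. If $J$ is finite, the minimizer has $(-1)^Jt_1=1$, while the outputs eventually satisfy $(-1)^Jt_1<1/2$. If $J=\infty$, each of the inequalities $t_1\ge1/2$ and $t_1\le-1/2$ holds for infinitely many outputs. In neither case do the outputs converge to a solution. ■

## 5 Open Problems

We leave the following questions unanswered.

(i) Does Theorem 9 hold for randomized methods?

(ii) Can the factor $J+1$ in Theorem 12 be removed?

(iii) Projection methods that store all earlier half-spaces converge under a condition weaker than demiclosedness [3]. Can such a method also attain (8) for all tolerances in one run?
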